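\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hscale=0.7,centering]{geometry}
\numberwithin{equation}{section}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]

\title{\textbf{Truncating Bergsma's null distribution:\\ The Laplace law is the worst log-concave case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under independence, the estimators of Bergsma's covariance have a limit law that involves infinitely many eigenvalues of a kernel $h_F$, one sequence for each marginal $F$. Kappara, Bose and Bhattacharjee (2022) reported that in their examples the ten largest eigenvalues give about 90 percent of the total.

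We prove that for every $k$, among all laws with a log-concave density, the share of the $k$ largest eigenvalues is smallest for the Laplace law, and only for it. The minimum is an explicit sum over zeros of Bessel functions. In this class ten eigenvalues always give more than 90 percent, and nine need not.

For $s$-concave densities with $s>-1/2$, we find the exact minimum for all $k$ beyond a threshold that depends on $s$. An example shows that at $s=-1/2$ there is no positive lower bound, even for symmetric unimodal laws with bounded support.

For log-concave densities we also show that the Laplace law loses the largest fraction of the trace under Bergsma's discrete approximation, and we obtain a sharp lower bound for the distance variance in terms of Gini's mean difference.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{bergsma} measured the dependence between real variables $X$ and $Y$, with marginals $F_1$ and $F_2$, by $\kappa(X,Y)=\BE[h_{F_1}(X_1,X_2)h_{F_2}(Y_1,Y_2)]$. Here $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$, and the kernel $h_F$ is recalled in Section \ref{sec:kernel}. The quantity $4\kappa$ is the squared distance covariance of \citet{srb}. The null limits of the estimators of $\kappa$ are infinite weighted sums of chi-square variables, whose weights are products of eigenvalues of $h_{F_1}$ and $h_{F_2}$.

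In practice these sums are truncated. The loss is governed by
\[
S_k(F):=\frac{\lambda_1(F)+\cdots+\lambda_k(F)}{\sum_{j\ge1}\lambda_j(F)},
\]
where $\lambda_1(F)\ge\lambda_2(F)\ge\cdots$ are the eigenvalues of $h_F$. \citet[Section 5.1]{kbb} computed the null limit for six families of distributions, and noted from their computations that $S_{10}$ is about $0.9$. We ask whether this can be guaranteed, and whether fewer eigenvalues would do.

To our knowledge, no sharp lower bound on $S_k$ over a nonparametric class of marginals has been given. \citet{bergsma} found the eigenvalues for the uniform, logistic and exponential laws, and tabulated the first four numerically for the normal, Laplace and chi-square laws. \citet{edelmann} uses majorization to bracket the $p$-value from the $k$ leading sample eigenvalues, and increases $k$ adaptively. That method does not say in advance how many eigenvalues are needed. The bound of \citet{sb} concerns the opposite extreme, where one eigenvalue carries the whole trace. Our problem can also be phrased for a vibrating string. Extremal problems for single eigenvalues of strings go back to \citet{krein}, and \citet{huang} bounded the ratio of the first two under shape restrictions. Here we need all partial sums, relative to the trace.

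In Section \ref{sec:classes} we introduce classes $\CC_\gamma$, $0\le\gamma\le2$, which allow heavier tails as $\gamma$ grows. The class $\CC_1$ contains all laws with a log-concave density. For $\gamma<2$ we identify a candidate minimizer, and reduce its optimality to an inequality for Bessel functions.

Section \ref{sec:bounds} has the main result: for every $k$, the Laplace law is the only minimizer of $S_k$ over $\CC_1$, up to location and scale. For that law, $S_9\approx0.892$ and $S_{10}\approx0.902$. So the number ten is both sufficient and necessary for a 90 percent guarantee in this class. For the other values of $\gamma<2$ we find the minimizer when $k$ is sufficiently large, and for $\gamma=2$ we show that the infimum is zero.

In Section \ref{sec:conseq} we give consequences for marginals in $\CC_1$. They concern the null distribution, the distance variance, and the discrete approximation used to compute the eigenvalues. Section \ref{sec:disc} lists some questions that remain. The facts on Bessel functions that we use are collected in Appendix \ref{sec:bessel}.

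\section{Bergsma's kernel and its eigenvalues}\label{sec:kernel}

Let $X_1,X_2$ be i.i.d.\ with a distribution $F$ that has finite mean. Then
\[
h_F(x,x'):=-\tfrac12\BE\big(|x-x'|-|x-X_2|-|X_1-x'|+|X_1-X_2|\big).
\]
By \citet[Lemmas 1, 3 and 5]{bergsma}, this kernel defines a positive operator on $L^2(F)$, and
\begin{equation}\label{eq:trace}
\tau(F):=\sum_j\lambda_j(F)=\tfrac12\BE|X_1-X_2|=\int F(x)(1-F(x))\,dx,\qquad \sum_j\lambda_j(F)^2=\kappa(X_1,X_1).
\end{equation}
For continuous $F$, the first of these lemmas also gives
\begin{equation}\label{eq:hint}
h_F(x,x')=\int\big(1_{\{x\le w\}}-F(w)\big)\big(1_{\{x'\le w\}}-F(w)\big)\,dw.
\end{equation}

Let $\{Z_{ij}\}$ be i.i.d.\ standard normal variables. For non-degenerate marginals put
\begin{equation}\label{eq:Q}
Q(F_1,F_2):=\frac1{\tau(F_1)\tau(F_2)}\sum_{i,j\ge1}\lambda_i(F_1)\lambda_j(F_2)Z_{ij}^2 .
\end{equation}
Suppose $X$ and $Y$ are independent with finite variances, and let $\hat\kappa$ be the $V$-type estimator from $n$ observations. Then $n\hat\kappa/(\tau(F_1)\tau(F_2))$ converges in distribution to $Q(F_1,F_2)$. For the $U$-type estimators $\tilde\kappa$ and $\kappa^*$ the limit is $Q(F_1,F_2)-1$. See \citet[Theorems 1 and 4]{kbb}.

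We call $F$ \textit{regular} if it has finite mean and a density $f$ that is positive and continuous on the interval $\{0<F<1\}$. Its quantile density is
\[
q(u):=(F^{-1})'(u)=1/f(F^{-1}(u)),\qquad 0<u<1 .
\]
Let $\HH$ be the Sobolev space $H_0^1(0,1)$ with inner product $\langle y,w\rangle=\int_0^1y'w'$. Evaluation at $u$ is represented in $\HH$ by the function $v\mapsto\min(u,v)-uv$. Hence every orthonormal basis $\{y_j\}$ of $\HH$ satisfies
\begin{equation}\label{eq:parseval}
\sum_jy_j(u)^2=u(1-u).
\end{equation}
The next lemma is a variational form of Bergsma's differential equation for the eigenvalues.

\begin{lemma}\label{lem:string}
Let $F$ be regular, and define $K_F$ on $\HH$ by $\langle K_Fy,w\rangle=\int_0^1ywq$. Then $K_F$ is positive and injective, its eigenvalues are the $\lambda_j(F)$, and $\tau(F)=\int_0^1u(1-u)q(u)\,du$.
\end{lemma}

\begin{proof}
The map $y\mapsto g=y'\circ F$ is an isometry from $\HH$ onto the functions in $L^2(F)$ with mean zero, and $h_F$ annihilates constants. We have $\int g(x)(1_{\{x\le w\}}-F(w))\,dF(x)=y(F(w))$. So by \eqref{eq:hint},
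\[
\iint h_F(x,x')g(x)g(x')\,dF(x)\,dF(x')=\int y(F(w))^2\,dw=\int_0^1y^2q .
\]
This is positive for $y\ne0$. The formula for $\tau(F)$ follows from \eqref{eq:trace}.
\end{proof}

\section{Shape restrictions and their extremal laws}\label{sec:classes}

\subsection{The classes $\CC_\gamma$}

For $0\le\gamma\le2$, let $\CC_\gamma$ be the set of regular $F$ for which
\begin{equation}\label{eq:m}
m(u):=u^\gamma\big[q(u)+q(1-u)\big]\quad\text{is non-decreasing on }(0,1/2).
\end{equation}
These classes increase with $\gamma$. Like $S_k$, they are invariant under changes of location and scale. For $\gamma<2$, let $L_\gamma\in\CC_\gamma$ be the law with median zero and quantile density
\[
q_\gamma(u):=\big(2\min(u,1-u)\big)^{-\gamma}.
\]
It is uniform for $\gamma=0$, triangular for $\gamma=1/2$, and a two-sided Pareto law for $\gamma>1$. The law $L_1$ is the Laplace law with density $e^{-2|x|}$. For $\gamma<2$, condition \eqref{eq:m} says that $F$ precedes $L_\gamma$ in the kurtosis order of \citet{bm}.

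A density $f$ is \textit{$s$-concave} if $\{f>0\}$ is an interval on which $f^s/s$ is concave. For $s=0$ we read $f^s/s$ as $\log f$.

\begin{lemma}\label{lem:classes}
(i) If $F$ has an $s$-concave density with $s>-1/2$, then $F\in\CC_\gamma$ with $\gamma=1/(1+s)$. The density of $L_\gamma$ is itself $s$-concave.

(ii) If $F$ is regular, and both $F$ and $1-F$ are log-concave, then $F\in\CC_1$.
\end{lemma}

\begin{proof}
(i) By concavity, $f$ is positive and locally Lipschitz on $\{0<F<1\}$. Put $I=q^{-(1+s)}$. For almost every $u$, $I'(u)$ equals $(1+s)(f^s/s)'$ evaluated at $F^{-1}(u)$. So $s$-concavity of $f$ amounts to concavity of $I$. For $L_\gamma$ we have $I=2\min(u,1-u)$, which is concave. For any positive concave $I$, the ratios $I(u)/u$ and $I(1-u)/u$ are non-increasing. This gives \eqref{eq:m}. It also shows that $q/q_\gamma$ is bounded, so the mean is finite.

(ii) The assumptions say that $F/f$ is non-decreasing and $(1-F)/f$ is non-increasing. That is, $uq(u)$ and $uq(1-u)$ are both non-decreasing.
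\end{proof}

The laws in (ii) are the bi-log-concave laws of \citet{dkw}, and they may have several modes. By (i), $\CC_1$ contains the normal, uniform, exponential, Laplace and logistic laws. Student's $t$ with $d>1$ degrees of freedom lies in $\CC_{1+1/d}$.

\subsection{The eigensystem of $L_\gamma$}

Fix $0\le\gamma<2$ and put $\nu:=1/(2-\gamma)$. Let $z_1<z_2<\cdots$ be the positive zeros of $J_{\nu-1}J_\nu$. Then $J_{\nu-1}(z_j)=0$ for odd $j$, and $J_\nu(z_j)=0$ for even $j$. On $0<u\le1/2$ we use the variable $r=(2u)^{1/(2\nu)}\in(0,1]$. That power weights lead to Bessel functions is well known; see for example \citet{dm}.

\begin{lemma}\label{lem:eigen}
We have $\lambda_j(L_\gamma)=\nu^2/z_j^2$, and
\begin{equation}\label{eq:SL}
S_k(L_\gamma)=\frac{4\nu(\nu+1)}{2\nu+1}\sum_{j=1}^kz_j^{-2}.
\end{equation}
The normalized eigenfunctions $y_j$ of $K_{L_\gamma}$ form an orthonormal basis of $\HH$. On $(0,1/2]$, $y_j$ is a positive multiple of $r^\nu J_\nu(z_jr)$, and $y_j(1-u)=(-1)^{j-1}y_j(u)$.
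\end{lemma}

\begin{proof}
Let $y=r^\nu J_\nu(z_jr)$. Since $du=\nu r^{2\nu-1}dr$ and $q_\gamma=r^{2-4\nu}$, the relations \eqref{eq:rec} give
\[
\frac{dy}{du}=\frac{z_j}{\nu}\,r^{1-\nu}J_{\nu-1}(z_jr),\qquad \frac{d^2y}{du^2}=-\frac{z_j^2}{\nu^2}\,q_\gamma y .
\]
Thus $y(0)=0$ and $y'$ is bounded. Also $y'(1/2)=0$ for odd $j$, and $y(1/2)=0$ for even $j$. The stated reflection is therefore continuously differentiable, and is an eigenfunction with eigenvalue $\nu^2/z_j^2$. Next,
\begin{equation}\label{eq:tracedens}
u(1-u)q_\gamma(u)\,du=\frac\nu4\,r(2-r^{2\nu})\,dr,\qquad\text{so that}\quad\tau(L_\gamma)=\frac{\nu(2\nu+1)}{4(\nu+1)} .
\end{equation}
By \eqref{eq:rayleigh} this equals $\sum_j\nu^2/z_j^2$. Hence there are no other non-zero eigenvalues. As $K_{L_\gamma}$ is injective, the $y_j$ form a basis.
\end{proof}

\noindent\textbf{Example 1}. For the Laplace law $\nu=1$, and $S_k(L_1)=\frac83\sum_{j\le k}z_j^{-2}$. The tabulated zeros of $J_0$ and $J_1$ give the following rounded values.
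\begin{center}\footnotesize
\begin{tabular}{l|cccccccccc}\hline
$k$&1&2&3&4&5&6&7&8&9&10\\ \hline
$z_k$&2.405&3.832&5.520&7.016&8.654&10.173&11.792&13.324&14.931&16.471\\
$S_k(L_1)$&0.461&0.643&0.730&0.784&0.820&0.846&0.865&0.880&0.892&0.902\\ \hline
\end{tabular}
\end{center}
For general $k$, \eqref{eq:gaps} and comparison with an integral give
\begin{equation}\label{eq:tail}
\frac{32}{3\pi^2(k+2)}<1-S_k(L_1)<\frac{32}{3\pi^2k}.
\end{equation}

\subsection{Reduction to an inequality for Bessel functions}

Define
\[
A(x):=2\int_0^xvJ_\nu(v)^2\,dv,\qquad G_j(r):=\frac{A(z_jr)}{A(z_j)},\qquad G(r):=\frac{(2\nu+2)r^2-r^{2\nu+2}}{2\nu+1}.
\]
On $(0,1/2)$, the measure $y_j^2q_\gamma\,du$ is proportional to $rJ_\nu(z_jr)^2\,dr$. So $G_j$ is its normalized distribution function in the variable $r$. By \eqref{eq:tracedens}, $G$ plays the same role for $u(1-u)q_\gamma\,du$. Put
\[
d_j(r):=z_j^{-2}\big[G_j(r)-G(r)\big],\qquad D_k(r):=\sum_{j=1}^kd_j(r).
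\]
Integrating \eqref{eq:parseval} against $q_\gamma$ shows that $\sum_{j\ge1}d_j(r)=0$. The series converges absolutely, and
\begin{equation}\label{eq:headtail}
D_k(r)=-\sum_{j>k}d_j(r).
\end{equation}
Note also that $D_k(0)=D_k(1)=0$.

\begin{lemma}\label{lem:reduce}
Fix $0\le\gamma<2$ and $k\ge1$, and suppose that $D_k\le0$ on $(0,1)$. Then $S_k(F)\ge S_k(L_\gamma)$ for all $F\in\CC_\gamma$. Equality holds if and only if $F$ is $L_\gamma$ up to location and scale.
\end{lemma}

\begin{proof}
Let $\varphi(u):=\sum_{j\le k}y_j(u)^2-S_k(L_\gamma)\,u(1-u)$. This function is symmetric about $1/2$, and $|\varphi(u)|\le u(1-u)$. By the maximum principle of \citet{fan},
\begin{equation}\label{eq:fan}
\sum_{j\le k}\lambda_j(F)\ge\sum_{j\le k}\langle K_Fy_j,y_j\rangle .
\end{equation}
Hence, with $m$ as in \eqref{eq:m},
\begin{equation}\label{eq:linear}
\tau(F)\big[S_k(F)-S_k(L_\gamma)\big]\ge\int_0^1\varphi q=2^\gamma\int_0^{1/2}\varphi q_\gamma m
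=2^\gamma\int_0^\infty\Big(\int_{\{m>v\}}\varphi q_\gamma\Big)dv .
\end{equation}
Since $m$ is non-decreasing, each non-empty set $\{m>v\}$ is an interval from some $a$ to $1/2$. With $r=(2a)^{1/(2\nu)}$,
\[
\int_a^{1/2}\varphi q_\gamma=\frac12\sum_{j\le k}\lambda_j(L_\gamma)\big[(1-G_j(r))-(1-G(r))\big]=-\frac{\nu^2}2D_k(r)\ge0 .
\]
This proves the inequality.

If equality holds, then it holds in \eqref{eq:fan}. Let $V$ be the span of $y_1,\dots,y_k$, and let $w\perp V$ be a unit vector. Replacing one $y_j$ by $y_j\cos\theta+w\sin\theta$ cannot increase the right side of \eqref{eq:fan}. So $\langle K_Fy_j,w\rangle=0$, and $K_FV\subset V$. For $y\in V$, write $K_Fy=\sum_{j\le k}c_jy_j$. Since $-(K_Fy)''=qy$, we obtain
\[
qy=q_\gamma\sum_{j\le k}c_jy_j/\lambda_j(L_\gamma).
\]
Thus multiplication by $p:=q/q_\gamma$ maps $V$ into itself, and $y_1,py_1,\dots,p^ky_1$ are linearly dependent. As $y_1>0$ on $(0,1)$, the continuous function $p$ takes finitely many values, and so is constant. The converse is clear.
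\end{proof}

For small $r$ we shall show that the sequence $d_j(r)$ changes sign only once. Let $M:=J_{\nu-1}^2+J_\nu^2$.

\begin{lemma}\label{lem:sign}
Let $0<r<1$ and $j_0\ge1$. Suppose that (a) $M(z_j)$ is non-increasing for $j\ge j_0$, (b) $d_j(r)<0$ for $j<j_0$, and (c) $d_j(r)\ge0$ whenever $z_jr\ge z_1$. Then $D_k(r)\le0$ for all $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:ident}, $N(x):=A(x)/x^2$ increases on $(0,z_1)$, and $G_j(r)=r^2N(z_jr)/M(z_j)$. Suppose $d_j(r)\ge0$ and $l>j$. Then $j\ge j_0$ by (b). If $z_lr<z_1$, then $G_l(r)\ge G_j(r)\ge G(r)$ by (a). Otherwise (c) applies. In both cases $d_l(r)\ge0$. So either $d_1,\dots,d_k$ are all negative, or $d_{k+1},d_{k+2},\dots$ are all non-negative. In the latter case use \eqref{eq:headtail}.
\end{proof}

\section{Sharp lower bounds for $S_k$}\label{sec:bounds}

As in Appendix \ref{sec:bessel}, we write $P:=J_{\nu-1}J_\nu$, $E(x):=xM(x)-(2\nu-1)P(x)$, and $e_j:=E(z_j)=z_jM(z_j)$. By \eqref{eq:ident}, $A(z_j)=z_je_j$. Therefore
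\begin{equation}\label{eq:Gj}
G_j(r)=\frac{A(x)}{z_je_j}\quad\text{and}\quad G_j'(r)=\frac{2xJ_\nu(x)^2}{e_j},\qquad\text{where }x=z_jr .
\end{equation}

\subsection{Log-concave case: every $k$}

\begin{theorem}\label{theo:main}
Suppose $F\in\CC_1$, which holds in particular if $F$ has a log-concave density. Let $z_1<z_2<\cdots$ be the positive zeros of $J_0J_1$. Then for every $k\ge1$,
\[
S_k(F)\ge\frac83\sum_{j=1}^kz_j^{-2}>1-\frac{32}{3\pi^2k}.
\]
For each $k$, the first inequality is an equality if and only if $F$ is a Laplace law. In particular, $S_{10}(F)>0.9$ for all $F\in\CC_1$, while $S_9(L_1)<0.9$.
\end{theorem}

\begin{remark}
The theorem would follow at once if the Laplace law maximized every ratio $\lambda_{j+1}/\lambda_j$. It does not. Its ratio $\lambda_3/\lambda_2$ is about $0.482$, while the logistic law has $\lambda_j=1/(j(j+1))$ and ratio $1/2$. The odd and even eigenfunctions behave differently near the median, and the proof treats them in pairs there.
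\end{remark}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Here $\nu=1$ and $G(r)=(4r^2-r^4)/3$. By Lemma \ref{lem:reduce} and Example 1, we only need to show that $D_k(r)\le0$ for all $k\ge1$ and $0<r<1$.

\subsubsection*{Step 1: Monotone quadratic forms}
We use the classical device of Sonin. Let $(C_0,C_1)$ be any real solution on $(0,\infty)$ of
\begin{equation}\label{eq:system}
C_0'=-C_1,\qquad C_1'=C_0-C_1/x .
\end{equation}
One solution is $(J_0,J_1)$. Define
\begin{align*}
E^+&:=x(C_0^2+C_1^2)-C_0C_1+\frac{C_0^2}{2x},\\
E^-&:=x(C_0^2+C_1^2)-C_0C_1-\frac{C_1^2}{2x}=x\Big(C_0-\frac{C_1}{2x}\Big)^2+xC_1^2\Big(1-\frac3{4x^2}\Big).
\end{align*}
Differentiation gives
\begin{equation}\label{eq:mono}
(E^+)'=-\frac{C_0^2}{2x^2},\qquad (E^-)'=\frac{3C_1^2}{2x^2},\qquad \big(x^2(C_0^2+C_1^2)\big)'=2xC_0^2 .
\end{equation}
In particular, for $0<x\le z$,
\begin{equation}\label{eq:amp}
xC_1(x)^2\Big(1-\frac3{4x^2}\Big)\le E^-(z),\qquad x^2C_1(x)^2\le z^2\big(C_0(z)^2+C_1(z)^2\big).
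\end{equation}

\subsubsection*{Step 2: A lower bound for $G_j$}
Take $(C_0,C_1)=(J_0,J_1)$. By \eqref{eq:ident}, $xE^+-A=xP+J_0^2/2$. On $[z_1,z_2]$ we have $P\le0$ and $E^+\ge xJ_0^2$, and so $xE^+-A\le E^+/(2x)$. For $x\ge z_2$, write
\[
\tfrac23E^+-xP-\tfrac12J_0^2=\Big(\frac{2x}3-\frac12+\frac1{3x}\Big)J_0^2-\Big(x+\frac23\Big)J_0J_1+\frac{2x}3J_1^2 .
\]
This quadratic form has discriminant $-(7x^2-24x+4)/9$, which is negative because $z_2>24/7$. So the form is non-negative, and $xE^+-A\le\frac23E^+$. In both cases,
\[
A(x)\ge\big(x-\min(x/5,\,2/3)\big)E^+(x),\qquad x\ge z_1 .
\]
For $x\le z_j$, \eqref{eq:mono} gives $E^+(x)\ge E^+(z_j)\ge e_j$. Hence, by \eqref{eq:Gj},
\begin{equation}\label{eq:Glower}
G_j(r)\ge\max\Big(\frac{4r}5,\ r-\frac2{3z_j}\Big)\qquad\text{whenever }z_jr\ge z_1 .
\end{equation}

\subsubsection*{Step 3: The range $r\le2/3$}
Here $G(r)/r=r(4-r^2)/3\le64/81<4/5$. So \eqref{eq:Glower} gives condition (c) of Lemma \ref{lem:sign}. Since $M'=-2J_1^2/x\le0$, we can take $j_0=1$. Thus $D_k(r)\le0$ for all $k$.

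\medskip
From now on $2/3<r<1$ and $\sigma:=1-r$. We shall prove that
\begin{equation}\label{eq:goal}
d_j(r)\ge0\ \text{ for even }j,\qquad d_j(r)+d_{j+1}(r)\ge0\ \text{ for odd }j\ge3 .
\end{equation}
For every $k\ge1$, the series in \eqref{eq:headtail} splits into terms of these two kinds. So \eqref{eq:goal} will finish the proof. Note first that
\begin{equation}\label{eq:Gupper}
1-G(r)=\tfrac43\sigma+\tfrac13\sigma^2(r^2+2r-1)\ge\tfrac43\sigma .
\end{equation}
For $j\ge2$ we have $z_jr>\frac23z_2>z_1$. If $z_j\sigma\ge2$, then \eqref{eq:Glower} gives $1-G_j(r)\le\frac43\sigma$. So $d_j(r)\ge0$, and for the same reason $d_{j+1}(r)\ge0$. In the remaining two steps we may therefore assume that $z_j\sigma<2$.

\subsubsection*{Step 4: Even $j$}
On $[z_{j-1},z_j]$ we have $P\le0$, so that $E'=P/x\le0$ and $A(x)/x=E(x)-P(x)\ge e_j$. By \eqref{eq:Gj}, $G_j(v)\ge v$ for $r_j\le v\le1$, where $r_j:=z_{j-1}/z_j$. With \eqref{eq:Gupper}, this settles the case $r\ge r_j$. It includes $j=2$, since $r_2<2/3$.

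Now let $j\ge4$ and $r<r_j$. For $v\in[r,1]$ we have $z_jv>\frac23z_4>4$. For the solution $(J_0,J_1)$ we also have $E^-(z_j)=e_j$. So \eqref{eq:Gj} and \eqref{eq:amp} give $G_j'(v)\le128/61<2.1$. By \eqref{eq:gaps}, $1-r_j>1.4/z_j>0.7\sigma$, which means that $r_j-r<0.3\sigma$. Therefore
\[
1-G_j(r)\le(1-r_j)+2.1(r_j-r)=\sigma+1.1(r_j-r)<\tfrac43\sigma ,
\]
and $d_j(r)\ge0$ by \eqref{eq:Gupper}.

\subsubsection*{Step 5: Odd $j\ge3$}
Write $z=z_j$ and $\zeta=z_{j+1}$. By \eqref{eq:gaps}, $\zeta/z<1+\pi/(2z_3)<9/7$. Let $(B_0,B_1)$ be the solution of \eqref{eq:system} that equals $(1,0)$ at $z$, and put
\[
\phi(v):=\frac{\sqrt v\,J_1(\zeta v)}{\zeta J_0(\zeta)},\qquad \psi(v):=\frac{\sqrt v\,B_1(zv)}{z}.
\]
Both functions vanish at $v=1$ with derivative $1$, and
\[
\phi''=-\Big(\zeta^2-\frac3{4v^2}\Big)\phi,\qquad \psi''=-\Big(z^2-\frac3{4v^2}\Big)\psi .
\]
The zeros of $J_1$ are more than $\pi$ apart, and $\zeta\sigma<18/7<\pi$. So $\phi<0$ on $[r,1)$. We now make Sturm's comparison, moving to the left from $v=1$. As long as $\psi<0$, we have $(\psi'\phi-\psi\phi')'=(\zeta^2-z^2)\phi\psi\ge0$. Hence $(\psi/\phi)'\le0$ and $\psi/\phi\ge1$ there. This also prevents $\psi$ from vanishing. Thus $\phi^2\le\psi^2$ on $[r,1]$.

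By \eqref{eq:Gj}, $\zeta^{-2}G_{j+1}'=2\phi^2$. It follows that on $[r,1]$,
\begin{equation}\label{eq:pair}
z^{-2}G_j'(v)+\zeta^{-2}G_{j+1}'(v)\le2z^{-2}\,v\Big[\frac{J_1(zv)^2}{J_1(z)^2}+B_1(zv)^2\Big].
\end{equation}
The solution $(J_0,J_1)/J_1(z)$ equals $(0,1)$ at $z$. So the bracket is the maximum of $C_1(zv)^2$ over all solutions of \eqref{eq:system} with $C_0(z)^2+C_1(z)^2=1$. Each such solution has $E^-(z)\le z+1/2$. Since $z>11/2$ and $zv>11/3$, the two bounds in \eqref{eq:amp} give
\[
vC_1(zv)^2\le\frac{1+1/11}{1-27/484}=\frac{528}{457}<\frac76\qquad\text{and}\qquad vC_1(zv)^2\le\frac1v .
\]
Integrating \eqref{eq:pair}, we get
\begin{equation}\label{eq:pairint}
z^{-2}(1-G_j(r))+\zeta^{-2}(1-G_{j+1}(r))\le2z^{-2}\int_r^1\min\Big(\frac1v,\frac76\Big)dv .
\end{equation}

We claim that
\[
H(r):=\frac45(1-G(r))-\int_r^1\min\Big(\frac1v,\frac76\Big)dv\ge0\qquad\text{on }[2/3,1].
\]
We have $H'(r)=\min(1/r,7/6)-\frac{16}{15}r(2-r^2)$. This is positive on $[2/3,6/7]$, because $r(2-r^2)\le\frac43\sqrt{2/3}<1.09<35/32$. On $[6/7,1]$ the function $rH'(r)=1-\frac{16}{15}r^2(2-r^2)$ is decreasing. So $H$ first increases and then decreases, and its minimum is at an end point. Finally, $H(1)=0$ and
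\[
H(2/3)=\frac{38}{243}-\log\frac76>0.156-0.155>0 .
\]
This proves the claim.

The right side of \eqref{eq:pairint} is therefore at most $\frac85z^{-2}(1-G(r))$. Since $z^2/\zeta^2>49/81>3/5$, this is at most $(z^{-2}+\zeta^{-2})(1-G(r))$. That is, $d_j(r)+d_{j+1}(r)\ge0$. This proves \eqref{eq:goal}, and with it the theorem.
\end{proof}

\subsection{Other tails: large $k$}

\begin{theorem}\label{theo:gamma}
For each $0\le\gamma<2$ there is an integer $k_0(\gamma)$ with the following property. For all $k\ge k_0(\gamma)$ and all $F\in\CC_\gamma$, we have $S_k(F)\ge S_k(L_\gamma)$, with equality only if $F$ is $L_\gamma$ up to location and scale. Consequently, as $k\to\infty$,
\[
\sup_{F\in\CC_\gamma}\big(1-S_k(F)\big)\sim\frac{16(3-\gamma)}{\pi^2(2-\gamma)(4-\gamma)}\cdot\frac1k .
\]
The same statements hold for the class of $s$-concave densities, where $s>-1/2$ and $\gamma=1/(1+s)$.
\end{theorem}

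\begin{proof}
We verify the hypothesis of Lemma \ref{lem:reduce} for large $k$. All constants below depend only on $\gamma$.

First we deal with small $r$. By \eqref{eq:hankel} and \eqref{eq:ident}, $E'(x)=O(x^{-2})$ and $e_j=2/\pi+O(1/j)$. So $e_{j+1}/e_j=1+O(j^{-2})$, whereas $z_{j+1}/z_j=1+1/j+O(j^{-2})$. Hence $M(z_j)=e_j/z_j$ decreases from some index $j_0$ on. We have $r^2\le G(r)\le2r^2$. For each of the finitely many $j<j_0$, $G_j(r)=O(r^{2\nu+2})$ as $r\to0$. Next, $A(x)/x\to2/\pi$, so $A(x)/x$ lies between two positive constants on $[z_1,\infty)$. This gives $c>0$ such that $G_j(r)\ge cr$ whenever $z_jr\ge z_1$. Thus there is $r_0\in(0,1)$ such that Lemma \ref{lem:sign} applies to every $r\le r_0$. For these $r$, $D_k(r)\le0$ for all $k$.

Now let $r_0<r<1$ and $\sigma=1-r$. The function $G(r)/r$ equals $1$ at $r=1$, and its derivative is at least $1/(2\nu+1)$. Hence
\begin{equation}\label{eq:delta}
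1-G(r)\ge(1+\delta)\sigma,\qquad\delta:=r_0/(2\nu+1).
\end{equation}
By \eqref{eq:Gj} and \eqref{eq:hankel}, uniformly in $v\in[r_0,1]$,
\[
G_j'(v)=1+\sin(2z_jv-\nu\pi)+O(1/j).
\]
Consider the integral of $\sin(2z_jv-\nu\pi)+\sin(2z_{j+1}v-\nu\pi)$ over $[r,1]$. Direct integration shows that it is $O(1/j)$. It is also $O(\sigma^2+\sigma/j)$, because the two arguments differ by $\pi+O(\sigma+1/j)$. So it is $O(\sigma j^{-1/2})$, and
\[
(1-G_j(r))+(1-G_{j+1}(r))=2\sigma+O(\sigma j^{-1/2}).
\]
Both $1-G(r)$ and $1-G_{j+1}(r)$ are $O(\sigma)$, and $z_j^2/z_{j+1}^2=1+O(1/j)$. With \eqref{eq:delta}, this gives
\[
z_j^2\big(d_j(r)+d_{j+1}(r)\big)\ge\sigma\big(2\delta-O(j^{-1/2})\big),
\]
uniformly in $r$. The right side is positive for all $j$ beyond some $k_0$. Grouping the terms of \eqref{eq:headtail} in pairs, we get $D_k(r)\le0$ for $k\ge k_0$.

The asymptotic formula follows from \eqref{eq:SL} and $z_j\sim j\pi/2$. The last sentence of the theorem follows from Lemma \ref{lem:classes}(i).
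\end{proof}

The constant in Theorem \ref{theo:gamma} tends to infinity as $\gamma\to2$. The next example shows that nothing survives at $\gamma=2$.

\medskip
\noindent\textbf{Example 2}. For $0<\epsilon<1/6$ let $c=1/(\epsilon+1/2)$, and let $F_\epsilon$ have the density
\[
f_\epsilon(x)=(|x|+c)^{-2},\qquad |x|<1/\epsilon-c .
\]
This density is symmetric, unimodal and $(-1/2)$-concave, and it has bounded support. Its quantile density is $q(u)=(\epsilon+\min(u,1-u))^{-2}$, so $F_\epsilon\in\CC_2$. Hardy's inequality states that $\int_0^ay^2u^{-2}du\le4\int_0^a(y')^2du$ when $y(0)=0$. Applying it on each half of $(0,1)$, we get $\lambda_1(F_\epsilon)\le4$ from Lemma \ref{lem:string}. On the other hand,
\[
\tau(F_\epsilon)\ge\int_0^{1/2}\frac{u\,du}{(\epsilon+u)^2}\ge\log\frac1{2\epsilon}-1 .
\]
So for every fixed $k$, $S_k(F_\epsilon)\le4k/\tau(F_\epsilon)\to0$ as $\epsilon\to0$.

The same argument applies to $q(u)=(\epsilon+1-u)^{-2}$. The density is then decreasing on its support, so the distribution function is log-concave. Thus one of the two conditions in Lemma \ref{lem:classes}(ii) is not enough for a positive lower bound.

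\section{Consequences for marginals in $\CC_1$}\label{sec:conseq}

\subsection{The null distribution and the distance variance}

Let $Q_k(F_1,F_2)$ be the part of the series \eqref{eq:Q} with $i,j\le k$, and let $W_1$ be the $L^1$ Wasserstein distance between laws. For non-negative sequences $a$ and $b$ with sum one, write $a\prec b$ if, for every $k$, the sum of the $k$ largest terms of $a$ is at most that of $b$. We shall use the following result, due to \citet{bakirov} for finite sequences and to \citet[Corollary 3]{rs} in general. If $a\prec b$ and the $Z_i$ are i.i.d.\ standard normal, then
\begin{equation}\label{eq:bakirov}
\BP\Big(\sum_ia_iZ_i^2\ge x\Big)\le\BP\Big(\sum_ib_iZ_i^2\ge x\Big)\qquad\text{for all }x>2 .
\end{equation}

\begin{theorem}\label{theo:null}
Suppose $F_1,F_2\in\CC_1$, and let $X_1,X_2$ be i.i.d.\ with distribution $F_1$. Then
\begin{enumerate}
\item[(i)] $W_1\big(Q(F_1,F_2),Q_k(F_1,F_2)\big)\le1-S_k(L_1)^2<64/(3\pi^2k)$ for every $k\ge1$;
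\item[(ii)] $\BP\big(Q(F_1,F_2)\ge x\big)\ge\BP\big(Q(L_1,L_1)\ge x\big)$ for every $x>2$;
\item[(iii)] $4\kappa(X_1,X_1)\ge\frac7{27}\big(\BE|X_1-X_2|\big)^2$.
\end{enumerate}
The first inequality in (i) is an equality exactly when both marginals are Laplace laws. Equality holds in (iii) exactly when $F_1$ is a Laplace law.
\end{theorem}

\begin{proof}
(i) Since $Q\ge Q_k$, the distance equals $\BE(Q-Q_k)=1-S_k(F_1)S_k(F_2)$. Now apply Theorem \ref{theo:main}.

(ii) Let $p$, $p'$ and $\ell$ be the eigenvalue sequences of $F_1$, $F_2$ and $L_1$, each divided by its sum. By Theorem \ref{theo:main}, $\ell\prec p$ and $\ell\prec p'$. Let $\Lambda$ be a set of indices $(i,j)$ of $k$ largest products $\ell_i\ell_j$. As $\ell$ is strictly decreasing, every row and every column of $\Lambda$ is an initial segment. Summing first over $i$ and then over $j$, we get
\[
\sum_\Lambda\ell_i\ell_j\le\sum_\Lambda p_i\ell_j\le\sum_\Lambda p_ip_j' .
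\]
So $(\ell_i\ell_j)\prec(p_ip_j')$, and \eqref{eq:bakirov} applies.

(iii) Summation by parts gives $\sum_j\ell_j(p_j-\ell_j)\ge0$. Hence $\sum_jp_j^2\ge\sum_j\ell_j^2+\sum_j(p_j-\ell_j)^2$. By \eqref{eq:rayleigh},
\[
\sum_j\ell_j^2=\frac{64}9\Big(\frac1{32}+\frac1{192}\Big)=\frac7{27}.
\]
The inequality follows from \eqref{eq:trace}. Equality holds exactly when $p=\ell$, and by Theorem \ref{theo:main} this means that $F_1$ is a Laplace law.
\end{proof}

\begin{remark}
The left side of (iii) is the distance variance. For every law with finite mean it is at most $(\BE|X_1-X_2|)^2$; see \citet{lyons} and \citet{erv}. Part (iii) is the sharp reverse inequality on $\CC_1$. There is no reverse inequality on $\CC_2$, because $\sum_jp_j^2\le p_1$, and $p_1\to0$ in Example 2.
\end{remark}

\subsection{The discrete approximation}

To compute the eigenvalues, \citet{bergsma} and \citet[Appendix B]{kbb} replace $F$ by the law $F^{(t)}$ that puts mass $1/t$ at each of the points $F^{-1}((i-1/2)/t)$, $1\le i\le t$. The computed eigenvalues add up to $\tau(F^{(t)})$. In terms of the trace, the Laplace law is the worst case for this step too.

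\begin{theorem}\label{theo:discrete}
Let $c_t:=1-\tau(L_1^{(t)})/\tau(L_1)$. For every integer $t\ge2$ and every $F\in\CC_1$,
\[
\tau(F^{(t)})\ge(1-c_t)\,\tau(F).
\]
Moreover $0.64<tc_t<4/3$, and $tc_t\to\frac43\log2$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $R=R(u)$ be the multiple of $1/t$ nearest to $u$. Then $F^{(t)}=R\circ F$ almost everywhere. By \eqref{eq:trace} and symmetry, with $m$ as in \eqref{eq:m} for $\gamma=1$,
\[
\tau(F)=\int_0^{1/2}(1-u)m(u)\,du,\qquad \tau(F)-\tau(F^{(t)})=\int_0^{1/2}\omega(u)m(u)\,du,
\]
where
\[
\omega(u):=\frac{u(1-u)-R(1-R)}u=\frac{(u-R)(1-u-R)}u .
\]
For $L_1$ the function $m$ is constant, so $c_t=\frac83\int_0^{1/2}\omega$. The interval $(0,1/2)$ is made up of three kinds of cells.
\begin{itemize}
\item On the first cell $(0,\frac1{2t})$, $\omega=1-u$. Its integral is $\frac1{2t}-\frac1{8t^2}$.
\item On $I_i=(\frac{2i-1}{2t},\frac{2i+1}{2t})$, $1\le i\le\frac{t-1}2$, the integral of $\omega$ is $-(1-i/t)b_i/t$, where $b_i=i\log\frac{2i+1}{2i-1}-1>0$. Stirling's formula gives $\sum_{i\ge1}b_i=\frac12(1-\log2)$.
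\item For even $t$ there is a last half cell $(\frac12-\frac1{2t},\frac12)$, on which $\omega=-(\frac12-u)^2/u$. Its integral lies in $[-\frac1{6t^3},0]$.
\end{itemize}
It follows that $t\int_0^{1/2}\omega\to\frac12\log2$, and that
\[
\frac12>t\int_0^{1/2}\omega\ge\frac{\log2}2-\frac1{8t}-\frac1{6t^2}>0.24 .
\]
This proves the statements on $c_t$. As in \eqref{eq:linear}, it remains to show that
\begin{equation}\label{eq:disc}
\int_a^{1/2}\omega(u)\,du\le c_t\int_a^{1/2}(1-u)\,du,\qquad 0\le a<1/2 .
\end{equation}

There is equality at $a=0$. Since $c_t<1$, \eqref{eq:disc} holds throughout the first cell. On the last half cell its left side is negative. Now let $a\in I_i$ and $R=i/t$. The right side exceeds $0.32(\frac12-a)/t$. The later cells contribute negatively to the left side, and so does the part of $I_i$ below $R$. So we need only integrate $\omega$ over those $u\in I_i$ with $u>\max(a,R)$.

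If $I_i$ ends at $1/2$, then for such $u$ we have $\omega(u)\le1/(4t^2u)\le1/(4t)$, which suffices. Otherwise $\frac12-a\ge\frac1{2t}$, so that $1-u-R\le1-2u+\frac1{2t}\le3(\frac12-a)$. Also
\[
\int_R^{R+1/(2t)}\frac{u-R}u\,du\le\frac1t\Big(\frac12-\log\frac32\Big)<\frac{0.1}t .
\]
The left side of \eqref{eq:disc} is then at most $0.3(\frac12-a)/t$, which again suffices. The end points of the cells follow by continuity.
\end{proof}

\section{Discussion}\label{sec:disc}

The observation of \citet{kbb} on ten eigenvalues is a sharp guarantee for log-concave marginals. More generally, by Theorem \ref{theo:main} and \eqref{eq:tail}, the number of eigenvalues needed to secure a share $1-\epsilon$ throughout this class is $32/(3\pi^2\epsilon)+O(1)$. The share refers to one marginal. For the double series \eqref{eq:Q}, ten eigenvalues from each marginal guarantee $S_{10}(L_1)^2\approx0.813$ of the mean. The chi-square law with one degree of freedom, which those authors also use, is not log-concave, and we make no 90 percent claim for it.

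Some restriction on the shape of the tails is needed. Example 2 shows that symmetry, unimodality and bounded support together give no guarantee for any number of eigenvalues.

We have shown that $k_0(\gamma)=1$ is admissible only for $\gamma=1$. We do not know whether $L_\gamma$ minimizes every $S_k$ over $\CC_\gamma$ for all $\gamma<2$. By Lemma \ref{lem:reduce}, it would be enough to prove $D_k\le0$ for all $k$ and all $\nu\ge1/2$. It would also be interesting to find the worst log-concave marginals for distance covariance in higher dimensions, where Lemma \ref{lem:string} is not available.

\appendix
\section*{Appendix}
\section{Bessel function background}\label{sec:bessel}

The classical facts below can be found in \citet[Chapters III, VII and XV]{watson}. Throughout, $\nu\ge1/2$. The recurrence relations are
\begin{equation}\label{eq:rec}
J_{\nu-1}'=\frac{\nu-1}xJ_{\nu-1}-J_\nu,\qquad J_\nu'=J_{\nu-1}-\frac\nu xJ_\nu,\qquad J_{\nu+1}=\frac{2\nu}xJ_\nu-J_{\nu-1}.
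\end{equation}
For $\mu>-1$, the positive zeros $j_{\mu,i}$ of $J_\mu$ are simple, and $j_{\mu,i}<j_{\mu+1,i}<j_{\mu,i+1}$. So $P=J_{\nu-1}J_\nu$ is positive on $(0,z_1)$ and changes sign at each $z_j$. Rayleigh's sums are
\begin{equation}\label{eq:rayleigh}
\sum_ij_{\mu,i}^{-2}=\frac1{4(\mu+1)},\qquad\sum_ij_{\mu,i}^{-4}=\frac1{16(\mu+1)^2(\mu+2)}.
\end{equation}
As $x\to\infty$ and $j\to\infty$,
\begin{equation}\label{eq:hankel}
J_\mu(x)=\sqrt{\frac2{\pi x}}\Big[\cos\Big(x-\frac{\mu\pi}2-\frac\pi4\Big)+O(1/x)\Big],\qquad z_j=\Big(j+\nu-\frac12\Big)\frac\pi2+O(1/j).
\end{equation}
With $M=J_{\nu-1}^2+J_\nu^2$ and $E=xM-(2\nu-1)P$, differentiation and \eqref{eq:rec} give
\begin{equation}\label{eq:ident}
A=x^2M-2\nu xP,\qquad\Big(\frac A{x^2}\Big)'=\frac2xJ_{\nu-1}J_{\nu+1},\qquad E'=\frac{(2\nu-1)P}x .
\end{equation}

Finally let $\nu=1$. By Sturm's comparison theorem, consecutive zeros of $J_0$ are less than $\pi$ apart, and those of $J_1$ are more than $\pi$ apart. So $z_j-(2j+1)\pi/4$ decreases to zero along odd $j$, starting from $0.048\ldots$, and increases to zero along even $j$, starting from $-0.095\ldots$. Hence
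\begin{equation}\label{eq:gaps}
\frac{j\pi}2<z_j<\frac{(j+1)\pi}2\ \text{ for all }j,\qquad 1.4<z_j-z_{j-1}<\frac\pi2\ \text{ for even }j .
\end{equation}

\end{document}
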